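# Lower bounds for recognizing a convex union of polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bemporad, Fukuda and Torrisi decide whether a union of $k$ polyhedra given by halfspaces (H-polyhedra) is convex by solving linear programs indexed by $k$-tuples of inequalities. They treat two polytopes given by vertices (V-polytopes) similarly. We show how far such algorithms can be improved. For every $k\ge2$ we construct H- and V-instances in $\mathbb R^{3k}$ on which one test per tuple is unavoidable for algorithms that see their input only through feasibility and covering tests. For unrestricted algorithms in variable dimension, the exponent of the running time is at least $k$ under a hypothesis on circuit satisfiability, and at least $k+1$ under a quantified orthogonal vectors hypothesis. The latter bound matches the algorithms above. With $k$ as the parameter, nonconvexity is W[P]-complete for H-polyhedra and W[P]-hard for V-polytopes. For polytopes given in both forms it is still W[1]-hard, but for fixed $k$ a strongly polynomial algorithm attains exponent $k$.

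*Keywords:* Polyhedron; Union; Convexity; Lower bound

## 1. Introduction

A polyhedron can be specified by inequalities (an *H-polyhedron*). A bounded one can also be specified as the convex hull of a list of points (a *V-polytope*), or in both ways at once (a *VH-polytope*). The cost of a polyhedral computation often depends on which form is supplied. In this paper we examine this dependence for *convexity recognition*: given polyhedra $P_1,\dots,P_k$ in $\mathbb R^d$, decide whether $P_1\cup\dots\cup P_k$ is convex.

Bemporad, Fukuda and Torrisi [4] introduced the problem in order to merge the regions of piecewise linear controllers. For H-polyhedra they set aside the inequalities that are valid for all the $P_i$, and solve one linear program (LP) for each $k$-tuple of the others. For two V-polytopes they test pairs of vertices. If $N$ is the number of inequalities or points, these methods take $O(N^k)$ LPs of size $O(N)$. The authors also asked for an efficient algorithm for three or more V-polytopes.

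Later work went in three directions. Bárány and Fukuda [3] generalized the convexity criteria of [4] for V-polytopes. Elbassioni and Tiwary [9] proved that the problem is coNP-complete when $k$ is part of the input. Bagnara, Hill and Zaffanella [2] lowered the time for two VH-polyhedra from cubic to quadratic in $N$. The last result suggests looking for a similar saving when only one representation is given. We know of no earlier lower bound for fixed $k$ that would rule it out.

Our bounds for H- and V-input come from one construction, Theorem 4 in Section 3. In Section 4 we derive from it an unconditional bound on the number of tests, in a query model that contains the H- and V-algorithms of [4]. On our instances those algorithms make $n^k+O(n)$ tests, and $n^k$ are necessary (Theorem 5).

Section 5 concerns arbitrary algorithms whose running time is polynomial in the dimension and the bit length. Their exponent in $N$ is at least $k$ under Hypothesis 1 below, and at least $k+1$ under Hypothesis 2. Under the second hypothesis the algorithms of [4] therefore have the optimal exponent, for any fixed number $k\ge2$ of H-polyhedra and for two V-polytopes. The same reduction shows that nonconvexity is W[P]-hard in the parameter $k$, and W[P]-complete for H-polyhedra.

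In Sections 6 and 7 we extend the criterion of [2] to $k$ VH-polytopes and obtain exponent $k$. So, under Hypothesis 2, having both representations lowers the exponent by at least one for every $k\ge2$. Section 8 shows that the VH problem is W[1]-hard. We do not determine its exact exponent.

## 2. Preliminaries

We write inequalities as $f(x)\ge0$ with $f$ affine. The affine functions form a vector space, and $\operatorname{cone}(E)$ is the set of nonnegative combinations of members of $E$. We use three classical results.

**Theorem 1** (Farkas' lemma [15, Chapter 7]). *Let $E$ be a finite set of affine functions such that $R=\{y: e(y)\ge0\ \forall e\in E\}$ is nonempty. An affine function is nonnegative on $R$ if and only if it belongs to $\operatorname{cone}(E\cup\{1\})$.*

If $R$ is bounded and is not a point, the constant $1$ can be omitted. Indeed, let $u$ be affine and nonconstant on $R$. The functions $u-\min_Ru$ and $\max_Ru-u$ have minimum zero on $R$, so they lie in $\operatorname{cone}(E)$, and their sum is a positive constant.

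**Theorem 2** (Nerve theorem [5, Section 10]). *The union of a finite family of convex polytopes is homotopy equivalent to its nerve, the simplicial complex of subfamilies with nonempty intersection.*

**Theorem 3** (Megiddo [13]). *An LP with $m$ constraints and a fixed number of variables can be solved in strongly polynomial time, with $O(m)$ arithmetic operations.*

All data are rational. Let $N$ be the total number of inequalities and points in an instance, and $L$ the largest bit length of a number in it. For fixed $k$, an algorithm *has exponent* $\gamma\ge1$ if it runs in time $N^\gamma(d+L)^{O(1)}$.

The ellipsoid method solves an LP with $N$ constraints in $O(d)$ variables by scanning the constraints $(d+L)^{O(1)}$ times [15, Chapter 14]. By duality it also tests membership in a V-polytope at this cost. Hence the algorithm of [4, Section 4] for $k$ H-polyhedra has exponent $k+1$, and [4, Algorithm 6.2] for two V-polytopes has exponent $3$.

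The following assumptions are used only in Corollary 1.

**Hypothesis 1.** There is no $\varepsilon>0$ such that satisfiability of Boolean circuits with $\nu$ inputs and size $G$ can be decided in time $2^{(1-\varepsilon)\nu}G^{O(1)}$.

**Hypothesis 2** (for a given $k$). There is no $\varepsilon>0$ such that the following can be decided in time $n^{k+1-\varepsilon}D^{O(1)}$. Given sets $A_1,\dots,A_k,B$ of at most $n$ vectors in $\{0,1\}^D$, is there for every $(a_1,\dots,a_k)\in A_1\times\dots\times A_k$ some $b\in B$ with $\sum_t a_1[t]\cdots a_k[t]\,b[t]=0$?

For $k=2$, Hypothesis 2 is the $\forall\forall\exists$ orthogonal vectors hypothesis of Bringmann and Chaudhury [6]. For larger $k$ it is the direct analogue.

We assume nothing about formulas of bounded clause width, because refutations of the Exponential Time Hypothesis have recently been reported; see [14]. Hypothesis 1 follows from the corresponding statement for CNF formulas of unbounded width, which remains open [14, Section 1.2]. We are not aware of a refutation of Hypothesis 2.

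## 3. Key theorem for H- and V-polyhedra

Let $k\ge2$ and $D\ge1$. We start from the following data on $\mathbb R^D$:

- a bounded polyhedron $R=\{y: e(y)\ge0\ \forall e\in E\}$, and a point $y^*$ with $e(y^*)>0$ for all $e\in E$;
- nonempty finite sets $\Lambda_1,\dots,\Lambda_k$ of affine functions;
- one further affine function $\delta$.

On $\mathbb R^{D+k}$, with coordinates $x=(y,s_1,\dots,s_k)$, put

$$g=\delta(y)+s_1+\dots+s_k,\qquad C=E\cup\{-g\},\qquad F_i=\{\ell(y)-s_i:\ \ell\in\Lambda_i\}.$$

We use these functions once as inequalities and once as points. The H-polyhedra are

$$P_i=\{x:\ f(x)\ge0\ \text{ for all } f\in C\cup F_i\}.\tag{1}$$

For the V-polytopes, choose $x^*=(y^*,s^*)$ with the $s_i^*$ so negative that all members of $C,F_1,\dots,F_k$ are positive at $x^*$. Write $\hat f=f/f(x^*)$. The affine functions with value $1$ at $x^*$ are identified with points of $\mathbb R^{D+k}$ through their linear parts. Define

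$$Q_i=\operatorname{conv}\Big\{\hat f:\ f\in C\cup\bigcup_{j\ne i}F_j\Big\}.\tag{2}$$

Call $(\ell_1,\dots,\ell_k)\in\Lambda_1\times\dots\times\Lambda_k$ *good* if $\delta+\ell_1+\dots+\ell_k\ge0$ on $R$. For a good tuple, Theorem 1 gives

$$\sum_{i=1}^k(\ell_i-s_i)=-g+\Big(\delta+\sum_{i=1}^k\ell_i\Big)\in\operatorname{cone}(C).\tag{3}$$

**Theorem 4.** *The following are equivalent:*

(a) *every tuple is good;*

(b) *$P_1\cup\dots\cup P_k$ is convex;*

(c) *$Q_1\cup\dots\cup Q_k$ is convex.*

**Proof.** (a)⇔(b). The polyhedron $K=\{x: f(x)\ge0\ \forall f\in C\}$ contains every $P_i$. Take a point of $K$. Decreasing $s_1$ and increasing $s_2$ by the same large amount gives a point of $P_1$, and the opposite move gives a point of $P_2$. Thus $K$ is the convex hull of the union, and (b) says that the $P_i$ cover $K$.

An uncovered point of $K$ satisfies $y\in R$, $\sum s_i\le-\delta(y)$, and $s_i>\ell_i(y)$ for suitable $\ell_i\in\Lambda_i$. This tuple is not good. Conversely, if $\delta(y)+\sum\ell_i(y)<0$ for some $y\in R$, then taking each $s_i$ slightly above $\ell_i(y)$ gives an uncovered point.

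(a)⇒(c). Let $Z_i=\operatorname{cone}(C\cup\bigcup_{j\ne i}F_j)$. Condition (c) holds exactly when $\bigcup Z_i$ is convex. Let $f\in\operatorname{cone}(C\cup\bigcup_jF_j)$, and choose a representation of $f$ that minimizes the total weight on $\bigcup_jF_j$. If every $F_j$ had a member of positive weight, (3) would let us lower this total. So some $F_i$ has weight zero, and $f\in Z_i$. Hence $\bigcup Z_i$ is the whole cone.

(c)⇒(a). Fix a tuple. Each $\ell_j-s_j$ lies in the convex cone $\bigcup Z_i$, so $f=\sum_j(\ell_j-s_j)$ lies in some $Z_i$. Represent $f$ by the generators of $Z_i$. Only $-g$ involves $s_i$, so its weight is $1$. Comparing the coefficients of $s_j$ then shows that $F_j$ has weight zero for every $j\ne i$. Therefore $\delta+\sum\ell_j=f+g\in\operatorname{cone}(E)$, and the tuple is good. □

**Remark 1.** If all members of the $\Lambda_i$ are nonnegative on $R$, the $P_i$ can be made bounded by adding $s_1,\dots,s_k\ge-1$ to each of them and to $K$. A nonempty fibre of $K$ over $y$ is then a simplex. Each of its vertices has some $s_i=-1$ and so lies in $P_i$. Thus $K$ is still the convex hull of the union, and the uncovered points are the same as before.

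## 4. Lower bound on the number of linear programs

A *query algorithm* knows the dimension and the lengths of the input lists. It refers to their entries by index, and learns about them only by asking yes/no questions of the following kinds.

- *Feasibility query* (H-input). Choose any set of input functions $f$, and for each one a relation $f<0$, $f\le0$, $f=0$, $f\ge0$ or $f>0$. Is the resulting system feasible?
- *Intersection query* (V-input). Choose two sets $X,Y$ of input points. Do $\operatorname{conv}(X)$ and $\operatorname{conv}(Y)$ meet?
- *Covering query* (V-input). Choose a set $S$ of at most $k$ input points and a subset of $\operatorname{conv}(S)$, specified by barycentric coordinates. Is this subset contained in the union?

All other computation is free. Algorithm 4.1 of [4], and its extension to $k$ polyhedra, decide convexity by feasibility queries. Algorithms 6.1 and 6.2 of [4] use intersection queries, followed by covering queries for segments and midpoints, respectively. The simplex tests in [4, Theorem 5] are also covering queries.

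**Theorem 5.** *Let $k\ge2$ and $n\ge3$. Consider a deterministic query algorithm that recognizes convexity of the union of*

(a) *$k$ H-polyhedra in $\mathbb R^{3k}$ with $(k+1)n+1$ inequalities each, or*

(b) *$k$ V-polytopes in $\mathbb R^{3k}$ with $(2k-1)n+1$ points each.*

*On some input it makes at least $n^k$ queries. A randomized query algorithm with error probability at most $1/3$ makes at least $n^k/3$ queries in expectation on some input.*

We construct one convex instance and $n^k$ nonconvex ones, so that no query distinguishes the first from more than one of the others. This kind of adversary argument goes back to Erickson and Seidel [10].

Take a convex $n$-gon $\Pi\subset\mathbb R^2$ with no parallel edges. Let $p_1,\dots,p_n$ be its vertices and $e_1,\dots,e_n\ge0$ its edge inequalities. Choose affine functions $\ell_1,\dots,\ell_n$ with

$$\ell_a(p_a)=0,\qquad \ell_a(p_b)\ge2\quad(b\ne a),$$

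such that no two of the $2n$ lines $e_a=0$, $\ell_a=0$ are parallel. All these lines support $\Pi$. A point lying on three of them is therefore a vertex of $\Pi$.

Let $T$ be the finite set of heights $t$ of the vertices of the arrangement of planes $e_a(y)=0$, $t=\ell_a(y)$ in $\mathbb R^3$. Choose positive rationals $c_1,\dots,c_k$ such that

$$t_1,\dots,t_k\in T,\quad \sum c_it_i=0\quad\Longrightarrow\quad t_1=\dots=t_k=0.\tag{4}$$

This only requires avoiding finitely many hyperplanes.

Apply Section 3 with $y=(y_1,\dots,y_k)\in(\mathbb R^2)^k$ and

$$E=\{e_a(y_i):\ a\le n,\ i\le k\},\qquad R=\Pi^k,\qquad \Lambda_i=\{c_i\ell_a(y_i):\ a\le n\}.$$

Only $\delta$ will vary. For small $\varepsilon$ with $0<\varepsilon<\min c_i$, and for $\tau\in\{1,\dots,n\}^k$, let

$$\delta_0=\varepsilon,\qquad \delta_\tau=\varepsilon\Big(\sum_i\ell_{\tau_i}(y_i)-1\Big).$$

Call the resulting instances $I_0$ and $I_\tau$, using the same $x^*$ for all of them. Their functions $g$ are $g_0=\bar g+\delta_0$ and $g_\tau=\bar g+\delta_\tau$, where $\bar g=\sum s_i$.

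The vertices of $R$ are the points $p_\tau=(p_{\tau_1},\dots,p_{\tau_k})$. The function $\delta_\tau$ equals $-\varepsilon$ at $p_\tau$ and is at least $\varepsilon$ at the other vertices. Moreover, $\sum c_i\ell_{\sigma_i}(p_{\tau_i})$ is zero for $\sigma=\tau$ and exceeds $\varepsilon$ for $\sigma\ne\tau$. So in $I_0$ all tuples are good, while in $I_\tau$ all tuples except $\tau$ are good. By Theorem 4, $I_0$ is convex and every $I_\tau$ is nonconvex, in both representations.

Let $\mathcal F=\{1\}\cup E\cup F_1\cup\dots\cup F_k$. This set is the same in all the instances. Regard affine functions as linear functions on $\mathbb R^{3k+1}$, with the constant $1$ becoming the new coordinate $x_0$. A *flat* is the common zero set of a subset of $\mathcal F$, and an *axis* is a one-dimensional flat. The common zero set of all of $\mathcal F$ is $\{0\}$, so every nonzero flat contains an axis. Let $x_\tau$ be the point with $y=p_\tau$, $s=0$, $x_0=1$.

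**Lemma 1.** *If $\bar g$ vanishes on an axis, then the axis is spanned by some $x_\tau$.*

**Proof.** Let $(y,s,x_0)$ span the axis. Apart from $x_0$, each function in $\mathcal F\setminus\{1\}$ involves just one block $(y_i,s_i)$.

Suppose $x_0\ne0$, and scale so that $x_0=1$. Each block is uniquely determined by the functions of that block that vanish at the point. Hence $(y_i,s_i/c_i)$ is a vertex of the arrangement defining $T$. By (4), all $s_i$ are zero. Then each $y_i$ lies on three of the $2n$ lines, so it is a vertex of $\Pi$.

Suppose $x_0=0$. Setting a block to zero keeps the point in the flat, so exactly one block $(y_i,s_i)$ is nonzero. At least two functions of this block vanish at the point, since the flat is one-dimensional. From $\bar g=0$ we get $s_i=0$. Then $y_i$ is a nonzero vector parallel to two of the $2n$ lines, which is impossible. □

Now fix $\varepsilon$ so small that $g_0$ and all $g_\tau$ have the same signs as $\bar g$ on every axis where $\bar g$ does not vanish. By Lemma 1, none of the functions $g_0,g_\tau$ vanishes on any axis. Also, $g_\tau$ and $g_0$ differ in sign only on the axis through $x_\tau$.

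**Lemma 2.** *Let $Z$ be a cone generated by a subset of $\mathcal F\cup-\mathcal F$. For all $\tau$ with at most one exception,*

$$g_\tau\in Z\iff g_0\in Z\qquad\text{and}\qquad -g_\tau\in Z\iff-g_0\in Z.$$

**Proof.** Let $Z^*=\{x: f(x)\ge0\ \forall f\in Z\}$. It is a union of closed faces of the hyperplane arrangement defined by $\mathcal F$. Each such face is a pointed cone generated by half-axes. By cone duality, a function belongs to $Z$ exactly when it is nonnegative on all half-axes contained in $Z^*$.

If $\bar g$ takes both signs on these half-axes, then so do $g_0$ and every $g_\tau$, and all the memberships fail.

Otherwise $Z^*\cap\{\bar g=0\}$ is a face of $Z^*$. Its linear span is a flat on which $\bar g$ vanishes. If this flat had dimension at least two, its intersection with $\{x_0=0\}$ would contain an axis, contrary to Lemma 1. So there is at most one $\tau$ for which $x_\tau$ or $-x_\tau$ lies in $Z^*$. For every other $\tau$, the functions $g_\tau$ and $g_0$ have equal signs on all half-axes in $Z^*$. □

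**Proof of Theorem 5.** We first show that each query distinguishes $I_0$ from at most one $I_\tau$. Let $g$ stand for $g_0$ or $g_\tau$, according to the instance.

*Feasibility queries.* Let $W\subseteq\mathbb R^{3k}$ be the convex set defined by the conditions that do not involve $g$. If $W$ is empty, the answer is always no. Otherwise, apply Theorem 1 to the closure of $W$. The functions nonnegative on $W$ form a cone $Z$ as in Lemma 2.

If $g\in Z$, then $g>0$ on $W$, because $g$ is positive on all half-axes in $Z^*$. Likewise $g<0$ on $W$ if $-g\in Z$. In the remaining case $g$ takes negative, zero and positive values on $W$. So the two memberships determine the answer, and Lemma 2 applies.

*Intersection queries.* The answer is the same in all instances unless the point $\widehat{-g}$ belongs to exactly one of the two sets, say $X$. Let $X'$ be the rest of $X$. If $\operatorname{conv}(X')$ meets $\operatorname{conv}(Y)$, the answer is always yes. If not, the answer is yes exactly when $-g\in\operatorname{cone}(Y\cup-X')$, where the points are read as functions. Lemma 2 applies again.

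*Covering queries.* In $I_0$ the answer is yes. Consider $I_\tau$. If $S$ contains no point from some $F_i$, then $\operatorname{conv}(S)\subseteq Q_i$. Otherwise $S$ corresponds to a tuple $\sigma$. If $\sigma\ne\tau$, this tuple is good. Any nonnegative combination of its $k$ functions is then a nonnegative multiple of (3) plus a nonnegative combination omitting one of them. So $\operatorname{conv}(S)$ is covered. The answer can thus be no only for $\tau=\sigma$.

Run a deterministic algorithm on $I_0$. If it makes fewer than $n^k$ queries, it receives the same answers on some $I_\tau$, and errs on one of the two inputs. A randomized algorithm run on $I_0$ must, for each $\tau$, ask a query distinguishing $I_\tau$ with probability at least $1/3$. Summing over $\tau$ gives the second bound. □

**Remark 2.** The value $n^k$ is sharp for these instances up to an additive $O(n)$, for fixed $k$. The inequalities of $P_i$ that are not valid for the other polyhedra are precisely the $n$ members of $F_i$. Hence the main loop of the H-algorithm in [4] solves exactly $n^k$ LPs on $I_0$. For $k=2$, both V-algorithms in [4] test exactly $n^2$ pairs. The preprocessing takes $O(n)$ queries in each case.

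## 5. Lower bounds on the running time

Theorem 5 says nothing about algorithms that compute with the coordinates. For these we give a reduction from the following problem.

*Hitting problem.* We are given a circuit of NAND gates with $G$ wires, one for each input and one for each gate. The inputs are divided into $k$ blocks. For block $i$ we are given a nonempty list $A_i$ of at most $n$ assignments. We are also given a list $B$ of at most $n$ sets of wires. Is there an assignment in $A_1\times\dots\times A_k$ under which every set in $B$ contains a wire of value $1$?

The proof below uses the simulation of circuits by linear inequalities, an idea from the P-hardness of linear programming [8].

**Theorem 6.** *Let $k\ge2$. From an instance of the hitting problem one can compute, in time $n(k+G)^{O(1)}$, both $k$ bounded H-polyhedra and $k$ V-polytopes in $\mathbb R^{G+k+1}$ such that each of the two unions is nonconvex exactly when the answer is yes. Each polyhedron has $O(kn+G)$ inequalities or points, and $L=O(G+\log k)$.*

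**Proof.** Number the wires $1,\dots,G$ so that each gate comes after its inputs. Let $y=(z_1,\dots,z_G,\rho)$. Define $R$ by $0\le z_w\le1$ and $0\le\rho\le3$, together with

$$z_w\ge1-z_u-\rho,\qquad z_w\ge1-z_v-\rho,\qquad z_w\le2-z_u-z_v+\rho\tag{5}$$

for each gate $w=\operatorname{NAND}(u,v)$, and

$$\sum_{w\in b}z_w\ge1-\rho\qquad(b\in B).\tag{6}$$

The point $y^*$ with all $z_w=1/2$ and $\rho=2$ satisfies every inequality strictly.

For $a\in A_i$, let $\Delta_a(z)$ be the sum of the terms $z_w$ over the wires of block $i$ that $a$ sets to $0$, and of the terms $1-z_w$ over those it sets to $1$. This function is affine and nonnegative on $R$. Put

$$M=3^{G+1},\qquad\Lambda_i=\{M\Delta_a:\ a\in A_i\},\qquad\delta=M\rho-1.$$

Fix $(a_1,\dots,a_k)$ and let $\bar z$ be the vector of wire values it produces. We claim that the corresponding tuple is good exactly when some set in $B$ contains no wire of value $1$.

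If every set contains such a wire, then $(\bar z,0)\in R$. At this point $\delta+M\sum\Delta_{a_i}=-1$, so the tuple is not good.

Suppose instead that $\bar z$ vanishes on some $b\in B$. Take $(z,\rho)\in R$ and let $\eta=\rho+\sum\Delta_{a_i}(z)$. We show by induction that

$$|z_w-\bar z_w|\le3^w\eta.$$

At an input the error is at most $\eta$. At a gate of value $1$, one of the two incoming wires has value $0$, and we use the corresponding lower bound in (5). At a gate of value $0$ we use the upper bound. In both cases the error is at most $\rho$ plus the errors on the two incoming wires, hence at most $\eta+2\cdot3^{w-1}\eta\le3^w\eta$.

Now (6) gives

$$1\le\rho+\sum_{w\in b}z_w\le\Big(1+\sum_{w=1}^G3^w\Big)\eta\le M\eta.$$

Thus $\delta+M\sum\Delta_{a_i}=M\eta-1\ge0$ on $R$, which proves the claim.

Theorem 4 and Remark 1 supply the polyhedra. One may take $s_i^*=-2M$, and the bounds on size and time follow. □

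**Corollary 1.** *Fix $k\ge2$. Suppose that convexity recognition for $k$ bounded H-polyhedra, or for $k$ V-polytopes, has an algorithm with exponent $\gamma$.*

(a) *Under Hypothesis 1, $\gamma\ge k$. Moreover, a deterministic algorithm with $\gamma<k$ would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

(b) *Under Hypothesis 2 for this $k$, $\gamma\ge k+1$.*

**Proof.** By Theorem 6, the hitting problem can be solved in time $n^\gamma G^{O(1)}$.

(a) As in [16], divide the $\nu$ inputs of a circuit into $k$ nearly equal blocks and list all assignments of each block. Let the only set in $B$ consist of the output wire. Satisfiability is then decided in time $2^{\gamma\nu/k}G^{O(1)}$. For the second statement we use a theorem of Williams [17]: if satisfiability of circuits of every polynomial size can be decided deterministically in time $2^\nu/\nu^{\omega(1)}$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

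(b) Use a circuit of size $O(kD)$ that computes the $D$ products $a_1[t]\cdots a_k[t]$. Replace each vector $b$ by the set of product wires $t$ with $b[t]=1$. The hitting problem is then the negation of the question in Hypothesis 2. □

Redundant inequalities or points can be removed with exponent $2$. So part (b) also holds when the representations are required to be irredundant.

Next let $k$ vary. The class W[P] consists of the parameterized problems decidable in time $f(k)$ times a polynomial in the input length $\lambda$, using $f(k)\log\lambda$ nondeterministic bits, for some computable $f$. Deciding whether a circuit has a satisfying assignment with exactly $k$ ones is complete for this class [11, Chapter 3].

**Corollary 2.** *With parameter $k$, nonconvexity of the union is W[P]-complete for H-polyhedra and W[P]-hard for V-polytopes.*

**Proof.** Given a circuit with $n$ inputs, take $k$ blocks of $n$ new inputs, and let each $A_i$ list the $n$ unit vectors. Build a circuit that checks that the $k$ vectors are distinct and that their coordinatewise OR satisfies the given circuit. Let the only set in $B$ consist of its output wire. Theorem 6 gives both hardness claims.

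By [4, Remark 1 and Section 4], a union of H-polyhedra is nonconvex exactly when the LP attached to some $k$-tuple of inequalities has positive value. The tuple can be guessed with $k\lceil\log_2N\rceil$ bits and checked in polynomial time. □

## 6. Key theorem for VH-polytopes

Let $k\ge2$, and let

$$P_i=\operatorname{conv}(V_i)=\{x:\ f(x)\ge0\ \forall f\in H_i\},\qquad i=1,\dots,k,$$

be nonempty polytopes with union $U$. They need not be full-dimensional, and the representations may be redundant. For an input inequality $f$, put

$$J(f)=\{j:\ f(v)<0\text{ for some }v\in V_j\},\qquad U_f=\bigcup_{j\in J(f)}P_j.$$

For $k=2$, the equivalence of (a) and (c) below follows from the criterion of Bagnara, Hill and Zaffanella [2]. The passage to small simplices is in the spirit of [4, Theorem 5], but uses one point fewer.

**Theorem 7.** *The following are equivalent:*

(a) *$U$ is convex;*

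(b) *$P_i\cap\{f=0\}\subseteq U_f$ for all $i$ and all $f\in H_i$ with $J(f)\ne\emptyset$;*

(c) *$\operatorname{conv}(S)\subseteq U_f$ for all such $i,f$ and all $S\subseteq V_i\cap\{f=0\}$ with $|S|\le k-1$.*

**Proof.** (a)⇒(b). Let $x\in P_i$ with $f(x)=0$, and take $w\in U$ with $f(w)<0$. The half-open segment $(x,w]$ lies in $U\cap\{f<0\}$, hence in $U_f$. Since $U_f$ is closed, it contains $x$.

(b)⇒(a). Let $P_1$ have the largest dimension $r$ among the $P_i$, and let $A$ be its affine hull. We first show that $U\subseteq A$.

Suppose $w\in U\setminus A$, and let $y$ lie in the relative interior of $P_1$. The segment from $y$ to $w$ leaves $P_1$ immediately, so some $f\in H_1$ has $f(y)=0>f(w)$. This $f$ vanishes on all of $P_1$. By (b), $P_1$ is covered by the sets $P_j\cap\{f=0\}$ with $j\in J(f)$. These all have dimension less than $r$, a contradiction.

Now suppose $w\in\operatorname{conv}(U)\setminus U$. Then $r\ge1$. Consider the hyperplanes of $A$ defined by the input functions that are nonconstant on $A$. If $F$ is the intersection of two distinct such hyperplanes, the affine hull of $F\cup\{w\}$ has dimension less than $r$. Choose $y\in P_1$ outside all these hulls. Then each point of $[y,w)$ lies on at most one of the hyperplanes.

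Let $x$ be the point of $[y,w]\cap U$ nearest to $w$, say $x\in P_i$. Some $f\in H_i$ satisfies $f(x)=0>f(w)$. Since $w\in\operatorname{conv}(U)$, the set $J(f)$ is nonempty. By (b), $x$ lies in some $P_j$ that contains a point $v$ with $f(v)<0$.

Let $h\in H_j$ vanish at $x$. By the choice of $y$, we have $h=\mu f$ on $A$ for some real $\mu$. From $h(v)\ge0$ we get $\mu\le0$, and so $h(w)\ge0$. The other inequalities of $P_j$ are strict at $x$. Thus $P_j$ contains points of $(x,w]$, contradicting the choice of $x$.

(b)⇒(c) is immediate.

(c)⇒(b). Put $W=V_i\cap\{f=0\}$, so that $P_i\cap\{f=0\}=\operatorname{conv}(W)$. Suppose that a point $x$ of this face is outside $U_f$. For each $j\in J(f)$ choose $h_j\in H_j$ with $h_j(x)<0$. Maximize $\varepsilon$ subject to

$$\sum_{v\in W}\lambda_v=1,\qquad\sum_{v\in W}\lambda_vh_j(v)+\varepsilon+\mu_j=0\quad(j\in J(f)),\qquad\lambda,\mu,\varepsilon\ge0.$$

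The optimum is finite and positive. There are at most $k$ equations, because $i\notin J(f)$. A basic optimal solution therefore has at most $k$ nonzero variables, and $\varepsilon$ is one of them. So the support $S$ of $\lambda$ has at most $k-1$ points. The point $\sum\lambda_vv\in\operatorname{conv}(S)$ violates every $h_j$, contradicting (c). □

## 7. Algorithm for VH-polytopes

In this section $k$ is fixed, $n=\sum|V_i|$ and $m=\sum|H_i|$. We test the inclusions in Theorem 7(c) by a homology computation of constant size. Joswig and Ziegler [12] used homology in a related way to test whether a list of facets is complete.

**Lemma 3.** *Let $S$ be a set of $q$ input points, $1\le q\le k-1$, and let $J\subseteq\{1,\dots,k\}$. Given the values of all input functions on $S$, one can decide whether $\operatorname{conv}(S)\subseteq\bigcup_{j\in J}P_j$ with $O(m)$ arithmetic operations.*

**Proof.** For $q=1$ it suffices to inspect signs. For $q\ge2$, let $\Sigma$ be the standard simplex in $\mathbb R^S$, and let

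$$C_j=\Big\{\lambda\in\Sigma:\ \sum_{v\in S}\lambda_vh(v)\ge0\ \ \forall h\in H_j\Big\}.$$

We must decide whether the $C_j$ with $j\in J$ cover $\Sigma$. Let $X$ be the union of these sets and the $q$ facets of $\Sigma$. Since the $C_j$ are closed, they cover $\Sigma$ exactly when $X=\Sigma$.

If $X=\Sigma$, the reduced homology group $\tilde H_{q-2}(X;\mathbb Z/2)$ is zero. Otherwise, radial projection from a missing point retracts $X$ onto the $(q-2)$-sphere $\partial\Sigma$, so the group is nonzero.

By Theorem 2, the group can be computed from the nerve of these fewer than $2k$ polytopes. Finding the nerve takes a bounded number of LPs, each with $O(m)$ constraints and fewer than $k$ variables. Theorem 3 completes the proof. □

**Algorithm 7.1.**

1. Compute $f(v)$ for every input inequality $f$ and input point $v$, and find the sets $J(f)$;
2. **for** each $i$ and each $S\subseteq V_i$ with $1\le|S|\le k-1$ **do**
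3. &emsp;collect the distinct nonempty sets $J(f)$ with $f\in H_i$ and $f=0$ on $S$;
4. &emsp;for each collected set $J$, test $\operatorname{conv}(S)\subseteq\bigcup_{j\in J}P_j$ by Lemma 3;
5. &emsp;**if** a test fails, **return** nonconvex;
6. **endfor**;
7. **return** convex.

**Proposition 1.** *For fixed $k\ge2$, Algorithm 7.1 recognizes convexity of a union of $k$ VH-polytopes with $O(dnm+n^{k-1}m)$ arithmetic operations. It is strongly polynomial and has exponent $k$.*

**Proof.** The algorithm checks Theorem 7(c). Step 1 takes $O(dnm)$ operations. There are $O(n^{k-1})$ choices of $S$. For each, step 3 takes $O(m)$ operations and yields fewer than $2^k$ sets, so step 4 also takes $O(m)$ operations. The only numerical work consists of inner products and LPs in bounded dimension, so all numbers have bit length polynomial in $d$ and $L$. □

## 8. Lower bound for VH-polytopes

The polyhedra of Section 5 need not have short descriptions of both kinds, so the VH problem requires a separate construction.

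In the $k$-SUM problem we are given nonempty sets $A_1,\dots,A_k$ of at most $n$ integers and a target $T$. The question is whether $a_1+\dots+a_k=T$ for some $a_j\in A_j$. This problem is W[1]-hard with parameter $k$ [1]. We represent each set by points in convex position in its own group of coordinates, a device familiar from [7].

**Theorem 8.** *From a $k$-SUM instance with $L$-bit numbers one can compute, in time $n(k+L)^{O(1)}$, a family of $k+2$ VH-polytopes in $\mathbb R^{3k}$, each with $O(kn)$ points and inequalities, whose union is nonconvex exactly when the instance has a solution.*

*Consequently, nonconvexity for VH-polytopes is W[1]-hard, even when the parameter is the number of polytopes plus the dimension. Also, an algorithm with exponent $\gamma$ for $k+2$ VH-polytopes solves $k$-SUM in time $n^\gamma L^{O(1)}$.*

**Proof.** After shifting and doubling, all members of the $A_j$ are positive even integers. Let $M$ be one more than the largest of them. We may assume $0\le T\le kM$. Put $p(u)=(1,u,u^2)$ and

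$$Y_j=\operatorname{cone}\{p(a-1),\,p(a),\,p(a+1):\ a\in A_j\}.$$

Let $\varphi_a$ be the linear function with $\varphi_a(p(u))=1-(u-a)^2$.

The cone $Y_j$ lies over a polygon inscribed in a parabola. It is the union of the cone generated by its points $p(u)$ with $u$ odd, and of the *ears* $\operatorname{cone}\{p(a-1),p(a),p(a+1)\}$. On the ear of $a$, the coefficient of $p(a)$ equals $\varphi_a$. On the rest of $Y_j$ we have $\varphi_a\le0$.

Let $K=Y_1\times\dots\times Y_k\times\mathbb R_{\ge0}$, with coordinates $(y_1,\dots,y_k,t)$. Its generators are those of the $Y_j$ and the unit vector $r$ in direction $t$. Write $\alpha_j,\beta_j$ for the first two coordinates of $y_j$, and set

$$\xi=\sum_j\alpha_j-kt,\qquad h=\sum_j\beta_j-Tt,\qquad f_\pm=t-2M\xi\pm h.$$

Define $k+2$ cones by

$$K_j=K\cap\{\varphi_a(y_j)\le t\ \ \forall a\in A_j\}\quad(j=1,\dots,k),\qquad K_\pm=K\cap\{f_\pm\le0\}.$$

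Each is described by $O(kn)$ inequalities, since the facets of $Y_j$ are found by sorting.

Each also has $O(kn)$ explicit generators. By the decomposition into ears, generators of $K_j$ are obtained from those of $K$ by replacing $p(a)$ in block $j$ with $p(a)+r$, for every $a\in A_j$. The function $f_\pm$ is positive on $r$ and negative on every other generator $q$ of $K$. So $K_\pm$ is generated by those $q$ and the vectors $f_\pm(r)q-f_\pm(q)r$.

We have $r\in K_1$, and all other generators of $K$ lie in $K_+$. Hence the union of the $k+2$ cones is convex exactly when it equals $K$.

Suppose $\sum a_j=T$. For small $\eta>0$, the point with $t=1$ and $y_j=(1+\eta)p(a_j)$ has $\varphi_{a_j}(y_j)>t$ for all $j$, and $f_\pm>0$. It is uncovered.

Conversely, take an uncovered point of $K$. For each $j$ there is $a_j\in A_j$ with $\varphi_{a_j}(y_j)>t\ge0$. Thus $y_j$ lies in the ear of $a_j$, and $y_j-t\,p(a_j)\in Y_j$. It follows that

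$$0\le\beta_j-ta_j\le M(\alpha_j-t),$$

and in particular $\xi\ge0$. The conditions $f_\pm>0$ give $|h|<t-2M\xi$, so $t>0$. Therefore

$$t\,\Big|\sum_ja_j-T\Big|\le|h|+M\xi<t.$$

The integer $\sum a_j-T$ must be zero.

Finally, intersect the cones with the hyperplane $t+\sum\alpha_j=1$. The function $t+\sum\alpha_j$ is positive on $K\setminus\{0\}$. We therefore obtain VH-polytopes in dimension $3k$ whose union is convex exactly when the union of the cones is. □
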